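# The Price of Certified Inventory Control with Lead Times and Perishable Stock

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order policy is certified if it meets a prescribed service level on every demand sequence. We determine the exact worst-case cost of certification in a lost-sales system with a lead time and a finite shelf life. Below an explicit critical service level, any policy can be certified at an arbitrarily small total extra cost, uniformly over all horizons and demand sequences. Above that level, we find the exact factor by which the cost may have to grow. Our method adds a self-financing reserve that observes one bit per period and needs no bound on the demand. Its excess number of stockouts is logarithmic in the peak demand, with the best possible coefficient. We also obtain the exact trade-off between certifiable stockout and waste rates, and a sharp bound on the service level of cost-optimal policies under arbitrary demand processes.

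## 1. Introduction

Hult, Zachariah and Stoica [1] showed that integral action, in the manner of [2], can guarantee a service level on every demand sequence. Their policy requires immediate delivery and a known bound on the demand, and it has no cost guarantee. As they note, keeping the shelf full also gives a certificate, so the substantive question is what a certificate must cost.

Relations between service levels and costs are classical for independent, identically distributed demand [3]. Online learning gives regret bounds under weaker assumptions [4, 5], but these do not bound the number of stockouts, and pathwise constraints can in general rule out vanishing regret [6]. The price of guaranteed coverage has been studied for prediction sets, both on arbitrary sequences [7] and on independent data [8, 9]. Those models have no stock that is carried over, delayed or spoiled.

This letter answers the question for a system with lead time $L$ and shelf life $m$. Let $c,h,d,p$ be the unit costs of purchase, holding, expiry and lost demand, with $c+d\ge hL$. For a service level $1-\alpha$, define

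$$
\kappa=\frac{L+1}{L+m}\,(c+d+hm),\qquad
R^*(\alpha)=\frac1p\left(c+\frac{1-\alpha}{\alpha}\,\kappa\right),\qquad
\alpha^*=\frac{\kappa}{p-c+\kappa}. \tag{1}
$$

For $R\ge1$, we prove that every policy can be certified, at $R$ times its own cost plus a constant, **if and only if $R>R^*(\alpha)$** (Theorems 2 and 3). In particular, certification is free exactly when $\alpha>\alpha^*$. In that range, any learning or approximation algorithm keeps its cost guarantee and gains a service guarantee that holds even when its model is wrong.

The threshold $\alpha^*$ remains the same for randomized policies that know the demand law (Theorem 5). It is also the worst-case shortage rate of cost-optimal policies (Theorem 6). Thus $1-\alpha^*$ extends the newsvendor critical ratio, which is the case $L=0$, $m=1$, to delayed and perishable supply under arbitrary demand.

**Notation.** We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $(x)^+=x\vee0$ and $\ln^+x=\ln(x\vee1)$. Throughout, $\ell=L+1$ and $n=L+m$.

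## 2. Problem formulation

Fix integers $L\ge0$ and $m\ge1$. A real quantity $U_t\ge0$ ordered at the start of period $t=1,2,\dots$ arrives at the start of period $t+L$. A unit can be used in its period of arrival and in the next $m-1$ periods, after which it expires. The stock before and after the demand $W_t\ge0$ is

$$
Y_t=X_{t-1}-V_{t-1}+U_{t-L},\qquad X_t=(Y_t-W_t)^+,
$$

where $V_t\le X_t$ is the amount that expires at the end of period $t$. The system starts empty, and unmet demand is lost. A policy uses the available information to choose the orders and which units to issue.

As in [1], a *critical stock event* is $X_t=0$. Let $E_t$ be the number of such events through period $t$. The cumulative cost is

$$
J_t=\sum_{\tau=1}^t\Big(cU_\tau+hX_\tau+dV_\tau+p(W_\tau-Y_\tau)^+\Big).
$$

A unit that expires costs $g=c+d+hm$ in total, and $\kappa=\ell g/n$. We assume $c,h,d\ge0$, $g>0$, $p>c$, and

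$$
c+d\ge hL. \tag{2}
$$

Condition (2) says that buying and discarding a unit costs at least as much as storing it for one lead time. It always holds when $L=0$ or $h=0$.

Let $\mu^0$ be any *nominal policy*, and let $J_t^0$ be its cost on the realized demand sequence. Given $\alpha\in(0,1)$ and $R\ge1$, we seek a policy that ensures

$$
\boxed{E_t\le\alpha t+b} \tag{3}
$$

and

$$
\boxed{J_t\le R\,J_t^0+\varepsilon} \tag{4}
$$

for all $t\ge0$ and all demand sequences in $[0,W^{\max}]$, where $W^{\max}>0$. If this holds with finite constants $b\ge0$ and $\varepsilon>0$, we call the policy *$(\alpha,R)$-admissible* for $\mu^0$.

Both requirements are pathwise, so the demand may react to the stock. The finite-horizon certificate $E_T\le\alpha' T$ of [1] follows from (3) for any $\alpha'>\alpha$ and $T\ge b/(\alpha'-\alpha)$.

## 3. Method

The nominal policy runs unchanged on its own stock, which is issued first. Demand that it cannot meet is passed to a *reserve*, which is bought in batches. Each batch is a bet that a critical stock event will occur during its shelf life. If one does, the whole batch has been used. Frequent critical events then make the batches grow until the demand can no longer exhaust them.

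Staking a fixed fraction of a balance is due to Kelly [10]. Betting has been used to obtain coverage in online conformal prediction [11, 12], and for $L=0$, $m=1$ our reserve is a fixed-fraction version of that idea. Adding a bettor of bounded loss to another learner appears in [13], and handling delay with parallel copies of a learner appears in [14]. The new ingredients are a schedule that handles lead time and expiry together, and a demand process that shows the schedule to be optimal.

### 3.1. Reserve schedule

A batch is *open* from the time it is scheduled until it is closed by the rules below. An open batch that has arrived is *on the shelf*, whether or not any of its units remain.

**Definition 1 (Reserve schedule).** Let $e_1,e_2,\dots\in\{0,1\}$, and start with no batches. At the end of period $t$:

1. If $e_t=1$, close every batch on the shelf as *used*. Schedule exactly one new batch, to be ordered in period $t+1$.
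2. If $e_t=0$ and a batch has completed $m$ periods on the shelf, close it as *expired*. Schedule one replacement, to be ordered in period $t+1$.

Let $P_t$ and $F_t$ count the batches closed as used and as expired through period $t$. Let $H_t$ be the number of batches on the shelf, summed over the periods $\tau\le t$ with $e_\tau=0$.

**Lemma 1.** *For any binary sequence, at most $\ell$ batches are open at any time. Moreover, with $E_t=\sum_{\tau\le t}e_\tau$,*

$$
P_t\ge E_t-\ell,\qquad hH_t+(c+d)F_t\le\kappa\,(t-E_t). \tag{5}
$$

*Proof.* By induction, at most one batch is ordered per period: earlier batches arrive in distinct periods, so at most one expires in any period. After rule 1, the open batches therefore have distinct arrival periods in $\{t+1,\dots,t+\ell\}$. Rule 2 preserves the number of open batches. This proves the first claim.

By the end of period $t$, exactly $E_t+F_t$ batches have been scheduled and $P_t+F_t$ have been closed. Hence $E_t-P_t\le\ell$.

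For the last inequality, take a maximal run of zeros in $e_1,\dots,e_t$ and number its periods $1,\dots,r$. It suffices to show that the run contributes at most $\kappa r$ to $hH_t+(c+d)F_t$.

The batches that are open when the run starts arrive in distinct periods $i\in\{1,\dots,\ell\}$. Adding batches for the missing values of $i$ can only increase the contribution, so assume that all values occur. While the run lasts, batch $i$ is on the shelf in periods $i,\dots,i+m-1$, and its replacement arrives in period $i+n$. The contribution $\varphi(k)$ of period $k$ is thus $n$-periodic, with

$$
\varphi(k)=h\min\{k,\ell,m,n+1-k\}+(c+d)\,\mathbf 1(k\ge m),\qquad 1\le k\le n.
$$

Each of the $\ell$ batches contributes $g$ per cycle, so $\sum_{k=1}^n\varphi(k)=\ell g=n\kappa$. There are two cases.

Case i) $k<m$. Condition (2) gives $g\ge hn$, so $\varphi(k)\le h\ell\le\kappa$.

Case ii) $m\le k\le n$. Then $\varphi(k)\ge h+c+d\ge\kappa$, because

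$$
n(h+c+d)-\ell g=(m-1)(c+d-hL)\ge0.
$$

Within a cycle, the terms $\varphi(k)-\kappa$ are first nonpositive and then nonnegative, and they sum to zero. All their partial sums are therefore nonpositive. By periodicity, $\sum_{k\le r}\varphi(k)\le\kappa r$ for every $r$. ∎

Up to $\ell$ exceptions, each critical period is thus matched with one fully used batch. Holding and expiry cost at most $\kappa$ per noncritical period and unit of batch size. It remains to choose the sizes.

### 3.2. Admissible policy

Put $a=Rp-c>0$ and consider the equation

$$
g\,e^{\theta(1-\alpha)\ell}+a\,e^{-\theta\alpha n}=g+a. \tag{6}
$$

The left side is strictly convex in $\theta$, equals $g+a$ at zero, and tends to infinity. Its slope at zero is $n\big(\kappa(1-\alpha)-a\alpha\big)$, which is negative exactly when $R>R^*(\alpha)$. In that case (6) has a unique root $\theta>0$. We set $f=(1-e^{-\theta\alpha n})/g$, so that

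$$
1-fg=e^{-\theta\alpha n},\qquad 1+fa=e^{\theta(1-\alpha)\ell}. \tag{7}
$$

**Definition 2 (Reserve policy).** Run $\mu^0$ together with the reserve schedule for $e_t=\mathbf 1(X_t=0)$, where $X_t$ is the combined stock. Keep $\ell$ accounts, each with initial balance $\varepsilon/\ell$.

Assign each new batch to an account that has no open batch, and give it the size $fK$, where $K$ is that account's balance. When the batch is closed, update

$$
K\leftarrow
\begin{cases}
K\,\big(1+f(a-hj)\big)&\text{if it is used after } j \text{ earlier periods on the shelf},\\
K\,(1-fg)&\text{if it is expired}.
\end{cases} \tag{8}
$$

Reserve units may be issued in any order.

By Lemma 1, an account is always available. Balances stay positive, since $hj\le g$ and $fg<1$. The reserve orders depend only on the bits $e_t$, and $W^{\max}$ is not used.

**Theorem 2.** *Let $R\ge1$, $R>R^*(\alpha)$ and $\varepsilon>0$. For every nominal policy, every nonnegative demand sequence and every $t$, the reserve policy satisfies*

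$$
J_t\le RJ_t^0+\varepsilon
\qquad\text{and}\qquad
E_t\le\alpha t+\frac1\theta\ln^+\!\left(\frac{\ell\,m\,M_t}{f\varepsilon}\right)+2\ell, \tag{9}
$$

*where $M_t=\max_{\tau\le t}W_\tau$. In particular, it is $(\alpha,R)$-admissible.*

*Proof.* We first bound the cost. Let $A_t$ be the purchase, holding and expiry cost of the reserve through period $t$, and let $Q_t$ be the amount issued from it. The reserve serves only demand that $\mu^0$ loses. Hence $J_t=J_t^0+A_t-pQ_t$ and $pQ_t\le J_t^0$. Since $R\ge1$,

$$
J_t-RJ_t^0\le A_t-RpQ_t.
$$

Consider the contribution of a batch of size $u=fK$ to the right side.

- If it was closed as used, the stock ran out before it could expire, so all its units were issued. It contributes at most $(c+hj-Rp)u=-(a-hj)u$.
- If it was closed as expired, it contributes at most $gu$.
- If it is still open, it contributes at most $gu\le K$.

By (8), the closed batches of an account contribute at most its initial balance minus its current balance. Its open batch, if there is one, contributes at most its current balance. Each account therefore contributes at most $\varepsilon/\ell$, which proves the cost bound.

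We next bound $E_t$. Let $G=-\ln(1-fg)=\theta\alpha n$. Convexity of $x\mapsto-\ln(1-fx)$ on $[0,g]$ gives

$$
\ln\big(1+f(a-hj)\big)\ge\ln(1+fa)+\ln(1-fhj)\ge\theta(1-\alpha)\ell-\frac{hj}{g}\,G.
$$

An expired batch adds $m$ to $H_t$, and a used batch adds $j$. Hence $gF_t+h\sum_{\text{used}}j\le hH_t+(c+d)F_t$. Let $K_1,\dots,K_\ell$ be the balances after period $t$. Summing the logarithms of the updates (8), and using Lemma 1 and $G\kappa/g=\theta\alpha\ell$, we get

$$
\begin{aligned}
\sum_{i=1}^{\ell}\ln\frac{K_i}{\varepsilon/\ell}
&\ge\theta(1-\alpha)\ell\,P_t-\frac Gg\big(hH_t+(c+d)F_t\big)\\
&\ge\theta\ell\,\big[(1-\alpha)(E_t-\ell)-\alpha(t-E_t)\big]\\
&\ge\theta\ell\,(E_t-\alpha t-\ell).
\end{aligned} \tag{10}
$$

A balance increases only when its batch is fully issued within $m$ periods, which requires $fK\le mM_t$. Consequently,

$$
K_i\le\frac\varepsilon\ell\ \vee\ \frac{(1+fa)\,mM_t}{f}.
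$$

Since $\ln(1+fa)\le\theta\ell$, each term on the left of (10) is at most $\theta\ell+\ln^+\big(\ell mM_t/(f\varepsilon)\big)$. Dividing (10) by $\theta\ell$ gives (9). ∎

**Remark 1.** The critical level itself is attained asymptotically. The schedule does not depend on $\alpha$, so with $R=1$ we may add up the batch sizes for rates $\alpha_k\downarrow\alpha^*$ and allowances $2^{-k}\varepsilon$, $k\ge1$. The sum is finite, because $f<1/g$ and a balance grows by at most the factor $1+a/g$ per period. The proof applies to each component. It gives $J_t\le J_t^0+\varepsilon$ for all $t$, and $\limsup E_t/t\le\alpha^*$ whenever $\ln^+M_t=o(t)$.

**Remark 2.** If $h=0$, we may place the same orders but pool the stock and issue the oldest units first. This is a standard dominance argument. Let $N_k$ be the stock with at least $k$ usable periods left. Any issuing rule leaves at most $N_k\wedge(N_1-W_t)^+$ of it, and oldest-first leaves exactly that amount. By induction, every $N_k$ is at least as large under oldest-first. It therefore causes no additional critical events or lost demand. Cumulative expiry equals deliveries minus use minus remaining stock, so it does not increase either.

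### 3.3. Optimality

The next result shows that neither the factor $R^*(\alpha)$ nor the coefficient $1/\theta$ can be improved. It applies even to policies that know $W^{\max}$ and observe lost demand.

**Theorem 3.** *Let $\mu^0$ be the policy that never orders. If some policy is $(\alpha,R)$-admissible for $\mu^0$ with constants $b$ and $\varepsilon$, then $R>R^*(\alpha)$ and*

$$
b\ge\frac1\theta\ln\frac{g\,W^{\max}}{\varepsilon}-\ell. \tag{11}
$$

**Remark 3.** By (9) and (11), the least $b$ that is attainable for all nominal policies is $\theta^{-1}\ln(W^{\max}/\varepsilon)+O(1)$ as $W^{\max}/\varepsilon\to\infty$.

*Proof.* The guarantees are pathwise, so we may fix any random seed and treat the policy as deterministic. We build the demand from consecutive blocks of two types:

- A *busy* block has $\ell$ periods with $W_t=Y_t$, so all of them are critical.
- A *quiet* block has $n$ periods with $W_t=0$.

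Define the *stake* $u_k$ of block $k$ as the stock carried into it plus the deliveries in its first $\ell$ periods. Because of the lead time, $u_k$ is fixed before any demand in the block is observed. In a busy block the whole stake is used. In a quiet block the whole stake expires, since it arrives by period $\ell$ of the block and $\ell+m-1=n$. The stakes of different blocks thus consist of different units.

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\rho=g/(a+g)$. Make block $k$ busy if $\xi_k=1$ and $u_k\le W^{\max}$, and quiet otherwise. All demands then lie in $[0,W^{\max}]$, and $u_k$ is a function of $\xi_1,\dots,\xi_{k-1}$.

No demand is lost, so $J_t^0$ is $p$ times the amount used. Each used unit costs at least $c$, and each expired unit costs $g$. At the end of block $k$, (4) therefore implies

$$
0\le\varepsilon+\sum_{i\le k}u_i\big(a\,\mathbf 1(i\text{ busy})-g\,\mathbf 1(i\text{ quiet})\big).
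$$

A term with $u_i\le W^{\max}$ has conditional mean zero, since $\rho a=(1-\rho)g$. Every other term is at most $-gW^{\max}$. Let $N$ be the total number of blocks with $u_i>W^{\max}$. Taking expectations and letting $k\to\infty$ gives

$$
\mathbb E[N]\le\frac{\varepsilon}{g\,W^{\max}}. \tag{12}
$$

Now consider the random walk

$$
Z_k=\sum_{i\le k}\big(\xi_i(1-\alpha)\ell-(1-\xi_i)\alpha n\big).
$$

At the end of block $k$, (3) gives

$$
b\ge E_t-\alpha t\ge Z_k-(\ell+n)N. \tag{13}
$$

By (12), $N$ is finite almost surely, and hence so is $\sup_kZ_k$. A nondegenerate random walk with bounded steps and nonnegative mean is almost surely unbounded above. The mean step, which is $n\big(\kappa(1-\alpha)-a\alpha\big)/(a+g)$, must therefore be negative. This is the condition $R>R^*(\alpha)$.

We finish with the classical ruin estimate. By (6), $e^{\theta Z_k}$ is a martingale, and it tends to zero almost surely. When stopped at the first passage of $Z_k$ above $b$, it is bounded by $e^{\theta(b+\ell)}$. Optional stopping, followed by (13) and (12), yields

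$$
e^{-\theta(b+\ell)}\le\mathbb P\Big[\sup_kZ_k>b\Big]\le\mathbb P[N\ge1]\le\frac{\varepsilon}{g\,W^{\max}},
$$

which is (11). ∎

**Remark 4.** Suppose that the goods are durable, that $h>0$, and that leftover stock may be scrapped at unit cost $d$. Theorem 2 then applies with $m$ as a self-imposed age limit on the reserve. Taking $m$ large shows that $R>R^*(\alpha)$ suffices with $\kappa=(L+1)h$.

For $L=0$, which is the system of [1] with scrapping allowed, this condition is also necessary. To see this, repeat the proof above with one-period blocks, stake $Y_t$, and $h$ in place of $g$. In that system, certification is free exactly when $\alpha>h/(p-c+h)$.

Theorems 2 and 3 also have a form that involves neither costs nor a nominal policy.

**Corollary 4.** *Let $\gamma>0$. There are finite $b,\varepsilon$ and a policy that ensures both (3) and*

$$
\sum_{\tau\le t}V_\tau\le\gamma\sum_{\tau\le t}(W_\tau\wedge Y_\tau)+\varepsilon
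$$

*for all $t$ and all demands in $[0,W^{\max}]$ if and only if*

$$
\gamma\cdot\frac{\alpha}{1-\alpha}>\frac{L+1}{L+m}.
$$

*Proof.* Take $c=h=0$, $d=1$, $p=\gamma$ and $R=1$, and let $\mu^0$ never order. Then (4) is the stated bound on waste, and $R^*(\alpha)<1$ is the stated inequality. ∎

The demand in Theorem 3 reacts to the stock. The threshold $\alpha^*$ persists when the demand is exogenous and the guarantees are required only in expectation. Let $\bar E_T\le E_T$ count the periods $t\le T$ with an actual shortage, $W_t>Y_t$.

**Theorem 5.** *Let $\mu^0$ never order, and let $0<\beta<\alpha^*$. There are an exogenous demand process with values in $\{0,W^{\max}\}$ and a constant $C$ with the following property. For every $T$, every policy, including a randomized one that knows the demand law, satisfies*

$$
\mathbb E[J_T-J_T^0]\ge W^{\max}(p-c+\kappa)\,\frac{\alpha^*-\beta}{\beta}\,\big(\beta T-\mathbb E[\bar E_T]\big)-C. \tag{14}
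$$

*In particular, let $\alpha<\alpha^*$ and $\beta=\sqrt{\alpha\alpha^*}$. Then $\mathbb E[\bar E_T]\le\alpha T+o(T)$ forces an expected extra cost of at least*

$$
W^{\max}(p-c+\kappa)\big(\sqrt{\alpha^*}-\sqrt\alpha\big)^2\,T-o(T).
$$

*Proof.* Use independent busy and quiet blocks of lengths $\ell$ and $n$, now with demand $W^{\max}$ in every busy period. Choose the probability $\rho$ of a busy block so that

$$
\frac{\rho\ell}{\rho\ell+(1-\rho)n}=\beta,
\qquad\text{equivalently}\qquad
g\,\frac{1-\rho}{\rho}=\kappa\,\frac{1-\beta}{\beta}.
$$

Let $S$ and $V$ be the amounts used and expired through period $T$. Then $J_T-J_T^0\ge gV-(p-c)S$.

Define stakes as before. The type of a block is independent of its stake and its starting time. At most the stake is used in a busy block, and the whole stake expires in a quiet block. Blocks that start by period $T-n+1$ end by period $T$, and the remaining blocks cover fewer than $n$ of the first $T$ periods. Hence

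$$
\mathbb E[V]\ge\frac{1-\rho}{\rho}\big(\mathbb E[S]-nW^{\max}\big).
$$

It follows that

$$
\mathbb E[J_T-J_T^0]\ge\left(\kappa\frac{1-\beta}{\beta}-(p-c)\right)\mathbb E[S]-O(1).
$$

The coefficient of $\mathbb E[S]$ equals $(p-c+\kappa)(\alpha^*-\beta)/\beta$, which is positive.

By Wald's identity, the expected number of busy periods through $T$ is at least $\beta T-\ell$. Each busy period without a shortage uses $W^{\max}$ units. Thus $\mathbb E[S]\ge W^{\max}(\beta T-\ell-\mathbb E[\bar E_T])$, which proves (14). The last claim follows by substitution. ∎

### 3.4. Service level of cost-optimal policies

We finally apply the schedule to the classical problem of minimizing expected cost. Here the demand is exogenous and observed, with finite means and arbitrary dependence over time.

**Theorem 6.** *For any such demand process, every policy that minimizes $\mathbb E[J_T]$ satisfies*

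$$
\mathbb E[\bar E_T]\le\alpha^*T+\frac{(L+1)\,p}{p-c+\kappa}.
$$

*The coefficient $\alpha^*$ cannot be reduced. Both statements also hold for durable goods without scrapping, with $h>0$ and $\kappa=(L+1)h$, and without condition (2).*

**Remark 5.** In the standard lost-sales model with $c=0$, the fraction of periods without a shortage under an optimal policy is thus asymptotically at least $p/(p+(L+1)h)$ in expectation. The scaled penalty $p/(L+1)$ also appears in the cost comparison of [15] for independent, identically distributed demand.

*Proof.* Take the optimal policy as $\mu^0$. Run the reserve schedule with $e_t=1$ when $\mu^0$ has a shortage, and give every batch the size $\delta>0$. Let $\Delta_\delta$ be the resulting change in $J_T$. Optimality gives $\mathbb E[\Delta_\delta]\ge0$.

On a fixed path, take $\ell\delta$ below the smallest positive shortage through period $T$. The reserve on hand is then exhausted whenever $e_t=1$. By Lemma 1,

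$$
\frac{\Delta_\delta}{\delta}\le-(p-c)P_T+hH_T+(c+d)F_T+c\ell\le\kappa T+p\ell-(p-c+\kappa)\bar E_T.
$$

For every $\delta$ and every path, we also have $\Delta_\delta/\delta\le T(c+d+hT)$. Letting $\delta\downarrow0$ and applying the reverse Fatou lemma proves the bound.

For sharpness, use the process of Theorem 5. An optimal policy costs no more than never ordering, so (14) gives $\mathbb E[\bar E_T]\ge\beta T-O(1)$. Here $\beta<\alpha^*$ is arbitrary.

For durable goods, omit rule 2. At most $\ell$ batches are open and $F_t=0$, so (5) holds with $\kappa=\ell h$, and the upper bound follows as before.

For sharpness in this case, use quiet blocks of length $L+m$ for an auxiliary integer $m$. The stake of a quiet block is held for at least $m$ periods within that block. The proof of Theorem 5 then applies with $V$ equal to the sum of the stakes of completed quiet blocks, and with $hm$ in place of $g$. This gives (14) with $\kappa=\ell hm/(L+m)$, which tends to $\ell h$ as $m\to\infty$. ∎

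## 4. Numerical examples

The table evaluates (1) for $c=1$, $d=0$, $h=0.01$ and $p=10$. The last column is the infimum of the attainable cost factors at a 95% service level.

| $L$ | $m$ | $\kappa$ | $\alpha^*$ | $1\vee R^*(0.05)$ |
|---|---|---|---|---|
| 0 | 1 | 1.010 | 10.1% | 2.02 |
| 1 | 5 | 0.350 | 3.7% | 1 |
| 3 | 5 | 0.525 | 5.5% | 1.10 |
| 2 | 42 | 0.097 | 1.1% | 1 |
| 14 | 42 | 0.380 | 4.1% | 1 |

With a five-day shelf life, the certificate is free under next-day delivery. Under three-day delivery, it can cost about 10% more.

For $L=2$, $m=42$, $\alpha=0.05$ and $R=1$, equation (6) gives $\theta\approx0.61$ and $f\approx0.52$. If $\varepsilon$ is the purchase price of one period's peak demand, then (9) gives $b\approx15$, for all horizons. Making $\varepsilon$ a thousand times smaller raises this to about 26.

## 5. Discussion

For a lost-sales system with lead time and expiry, we have found the exact worst-case cost factor of a service certificate and the exact logarithmic coefficient of its stockout allowance. The cost factor depends on the lead time and the shelf life only through $\kappa$. The same quantity gives the limit on certifying service and waste together, and the worst-case service level of cost-optimal policies.

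The results assume divisible goods, linear costs and unlimited supply, and Theorem 2 uses condition (2). The lower bounds for perishable goods assume that stock is not discarded before it expires. When the demand reacts to the stock, $J_t^0$ refers to the realized demand, which may differ from the demand that the nominal policy would have induced.

Finally, the factor $R^*(\alpha)$ is exact for pathwise guarantees. Theorem 5 shows that randomization cannot move the threshold for free certification. We have not determined how far it can lower the expected cost factor when $\alpha<\alpha^*$.
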